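# REGO on a Pixel Grid: What Rank-based Graph Estimators Measure on Images

Claude

*Autonomous unpublished manuscript*

## Abstract

The REGO estimator of Rényi information solves a Euclidean graph problem on the ranks of a sample. Its theory assumes independent observations, but in image registration its input is the pixels of two images. We ask what it computes then. For generic smooth images we find the high-resolution limit for spanning trees, tours and nearest-neighbor graphs. The limit is an integral over unions of lattices, and it can be arbitrarily far from the information. When an image is compared with a slightly rotated copy, the lattices become independent and Haar distributed, and the error tends to a constant. For the nearest-neighbor graph this constant is strictly negative, for every generic image and every order $\alpha\in(0,1)$. Dithering at an amplitude above the pixel scale restores consistency.

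## 1 Introduction

Image registration is a standard use of graph-based information estimators (Hero et al., 2002; Sabuncu, 2006). Póczos, Kirshner and Szepesvári (2010) introduced REGO, which builds the graph on coordinatewise ranks. They proved consistency for i.i.d. samples in dimension at least three, and then applied the estimator to the intensity pairs of an image and its rotated copy. Such pairs are the values of a function on a grid. Their empirical distribution converges as the resolution grows. A shortest graph, however, is sensitive to the spacing between neighboring points, and at that scale the grid remains visible.

We determine its effect. Locally, the ranks form a union of translated lattices, one for each place in the image where a given intensity pair occurs. This gives an exact limit for the estimator (Theorem 2). For rotations by a small angle $\theta$, the limit has the same $\log(1/\theta)$ peak as the true information, shifted by a constant (Theorem 4). For the nearest-neighbor graph the shift is always downward. If each intensity pair occurs at $m$ places of equal weight, its size is

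$$\Big(\frac\alpha2+\frac{3(1-\alpha)}{\pi^2}\Big)\frac1m+O(m^{-3/2})$$

(Theorem 5). We also find how much noise must be added to remove the effect (Theorem 3).

Section 2 sets up the problem, and Section 3 describes the two steps of REGO on a grid. Section 4 proves the limit theorems. Section 5 gives examples, Section 6 treats registration, and Section 7 lists what remains open.

## 2 Problem Setup

Fix $0<\alpha<1$ and put $p=2(1-\alpha)$. For a finite multiset $A\subset\mathbb R^2$, let $L(A)$ be the least value of $\sum_e|e|^p$ over one of three graph classes on $A$: spanning trees (MST), Hamiltonian cycles (TSP), or simple digraphs of out-degree $k$ ($k$-NN). Set $L(A)=0$ if the class is empty. For $n$ independent uniform points in the unit square, $L/n^\alpha$ converges almost surely to a constant $\gamma>0$ (Steele, 1988; Yukich, 1998; Pál et al., 2010). For 1-NN, $\gamma=\pi^{\alpha-1}\Gamma(2-\alpha)$. Constants $C$ may depend on $\alpha$ and the graph class.

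Let $\Omega\subset\mathbb R^2$ be bounded and open, with area one and boundary of measure zero. An *image pair* is a $C^1$ map $\Phi=(u,v):\mathbb R^2\to\mathbb R^2$ such that $\nabla u$ and $\nabla v$ are nonzero a.e. in $\Omega$, and $\det D\Phi$ does not vanish identically there. At resolution $N$ we observe

$$X_s=\Phi(s)+o(1/N),\qquad s\in\Omega\cap N^{-1}\mathbb Z^2 .$$

There are $n\sim N^2$ pixels. The error term is uniform in $s$; it allows, for example, bilinear interpolation. Let $F_{N1},F_{N2}$ be the empirical marginal distribution functions, and let $A_N$ be the multiset of points $(F_{N1}(X_{s1}),F_{N2}(X_{s2}))$. REGO returns

$$\hat I_N=\frac1{\alpha-1}\log\frac{L(A_N)}{\gamma n^\alpha}.$$

Its target is the Rényi information of $\Phi(S)$, where $S$ is uniform on $\Omega$. This vector has marginal densities $f_1,f_2$, with distribution functions $F_1,F_2$. By the area formula and Sard's theorem, its absolutely continuous part has density

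$$h(y)=\sum_{s\in\Omega,\ \Phi(s)=y}|\det D\Phi(s)|^{-1}.$$

Write $y(z)=(F_1^{-1}(z_1),F_2^{-1}(z_2))$, and let $c(z)=h(y)/(f_1(y_1)f_2(y_2))$ at $y=y(z)$. The target is

$$I_\alpha(\Phi)=\frac1{\alpha-1}\log\int_{[0,1]^2}c^\alpha\,dz .$$

Continuous image models of this kind were used for registration by Rajwade et al. (2009). Grid artifacts are well documented for histogram estimators at finite resolution (Pluim et al., 2000; Thévenaz et al., 2008). The consistency results for REGO, including those of Pál et al. (2010), assume independent observations. Arlotto and Steele (2016) constructed a stationary ergodic sequence for which the limit law for tours fails. We know of no earlier limit theorem for graph estimators on pixel data.

## 3 The Algorithm on a Pixel Grid

### 3.1 Step 1: Ranks and Local Lattices

Call $y$ *regular* if it is neither in $\Phi(\partial\Omega)$ nor a critical value of $\Phi$ on $\bar\Omega$. Regular values form an open set of full measure. Each has finitely many preimages $s_1,\dots,s_m\in\Omega$, which we call its *sheets*. For a.e. $z$, the value $y=y(z)$ is regular and $0<f_j(y_j)<\infty$. Define

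$$\Lambda_{s_i}=\operatorname{diag}(f_1(y_1),f_2(y_2))\,D\Phi(s_i)\,\mathbb Z^2,\qquad \boldsymbol\Lambda(z)=(\Lambda_{s_1},\dots,\Lambda_{s_m}).$$

Let $\rho(\Lambda)$ be the number of points per unit area of a lattice. For a tuple, let $\rho$ be the sum over its members. Then $\rho(\boldsymbol\Lambda(z))=c(z)$.

**Rationale** Near a sheet, $\Phi$ acts on the grid through its derivative. Ranking should then stretch the axes by the marginal densities. This has to hold at scale $1/N$, and for that we assume:

**(A1)** For a.e. $s\in\Omega$, neither $\nabla u(s)$ nor $\nabla v(s)$ is orthogonal to a nonzero integer vector.

### 3.2 Step 2: Graph Optimization on Unions of Lattices

For a locally finite multiset $P$, put

$$\ell_R(P)=R^{-2}L(P\cap[0,R)^2),\qquad \ell_{R,t}(P)=t^{-2}\int_{[0,t)^2}\ell_R(P-x)\,dx .$$

The second functional is continuous under vague convergence of counting measures, because almost every window has no point on its boundary.

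Given $\boldsymbol\Lambda=(\Lambda_1,\dots,\Lambda_m)$ and a point $\omega$ of the torus $\prod_i\mathbb R^2/\Lambda_i$, let $P_\omega$ be the multiset union of the $\Lambda_i+\omega_i$. Write $d\omega$ for the uniform probability on the torus. Define

$$\tau^-(\boldsymbol\Lambda)=\liminf_{R\to\infty}\inf_\omega\ell_R(P_\omega),\qquad \tau^+(\boldsymbol\Lambda)=\limsup_{R\to\infty}\sup_\omega\ell_R(P_\omega),$$

and write $\tau$ when they agree. The empty tuple has $\tau=0$.

Call $\boldsymbol\Lambda$ *nonresonant* if $\xi_1+\dots+\xi_m=0$, with each $\xi_i$ in the dual lattice of $\Lambda_i$, forces all $\xi_i=0$. Let $\lambda(\Lambda)$ be the length of a shortest nonzero vector of $\Lambda$. Let $V(\Lambda,r)$ be the fraction of the plane farther than $r$ from $\Lambda$.

**Proposition 1.** *(a) We have $\tau^+\le C\rho^\alpha$ and $\tau^\pm(a\boldsymbol\Lambda)=a^{-2\alpha}\tau^\pm(\boldsymbol\Lambda)$ for $a>0$.*

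*(b) At a nonempty nonresonant tuple, $\tau^-$ and $\tau^+$ are equal, positive and continuous.*

*(c) For a single lattice, $\tau=\rho\lambda^p$ for MST, TSP and 1-NN. For 1-NN and any nonresonant tuple,*

$$\tau=\sum_i\rho(\Lambda_i)\int_0^{\lambda(\Lambda_i)}p\,r^{p-1}\prod_{j\ne i}V(\Lambda_j,r)\,dr. \tag{1}$$

**Previous work** The closest mathematical work is that of Marklof and Strömbergsson (2014) on free paths among finitely many fixed, incommensurable lattices. They obtain independent Haar lattices from Ratner's theorem. Their limit laws have a product form like (1), and the sum of squared lattice densities enters their expansions, as it will enter ours. Elkies and McMullen (2004) showed how linearizing a deterministic sequence leads to random lattices. Lemmas 1 and 2 below adapt standard subadditivity arguments (Yukich, 1998), with a random shift as in Arora (1998).

## 4 Theory

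### 4.1 The high-resolution limit

Our second assumption is:

**(A2)** $\boldsymbol\Lambda(z)$ is nonresonant for a.e. $z$.

Both assumptions hold for generic smooth image pairs (Proposition 6).

**Theorem 2.** *Under (A1), for each of the three graph classes,*

$$\int\tau^-(\boldsymbol\Lambda(z))\,dz\le\liminf_N\frac{L(A_N)}{n^\alpha}\le\limsup_N\frac{L(A_N)}{n^\alpha}\le\int\tau^+(\boldsymbol\Lambda(z))\,dz .$$

*If (A2) also holds, then*

$$\hat I_N\to\frac1{\alpha-1}\log\Big(\frac1\gamma\int_{[0,1]^2}\tau(\boldsymbol\Lambda(z))\,dz\Big).$$

We first show that $L$ can be computed from local windows, and then that ranking is locally linear.

A *partial solution of defect $b$* on $A$ is a spanning forest with $b$ components (MST), a partition into $b$ paths (TSP), or a simple digraph with out-degrees at most $k$ in which $b$ vertices have out-degree below $k$ ($k$-NN).

**Lemma 1.** *If $A$ lies in a square of side $t$ and has a partial solution of cost $W$ and defect $b$, then $L(A)\le W+Ct^pb^\alpha$. In particular, $L(A)\le Ct^p|A|^\alpha$.*

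*Proof.* Order any $b$ points of the square cyclically along the Hilbert curve. This curve is $\frac12$-Hölder, so the squared steps sum to at most $Ct^2$. By Hölder's inequality, their $p$-th powers sum to at most $Ct^pb^\alpha$. Call such an order *cheap*.

For MST, join one vertex from each component in a cheap order. For $k$-NN, replace the out-edges of each deficient vertex by edges to its $k$ successors in a cheap order of the deficient vertices. If $b\le k$, use arbitrary edges instead.

For TSP, list the $2b$ path ends in a cheap order, counting a one-vertex path twice, and pair them off consecutively. Paths and pairs form closed alternating chains. Delete one pair $(x_l,x_l')$ from each chain, leaving a path from $x_l$ to $x_l'$. Put the $x_l$ in a cheap order and join $x_l'$ to $x_{l+1}$. This edge costs at most $4|x_l'-x_l|^p+4|x_l-x_{l+1}|^p$, and the bound follows. □

**Lemma 2.** *Let $\delta=\alpha\min(p,1)/2$. If $A$ lies in a square of side $t$, $|A|\le\rho t^2$ and $1\le R\le t$, then*

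$$\Big|L(A)-\int_{\mathbb R^2}\ell_R(A-x)\,dx\Big|\le C_\rho R^{-\delta}t^2 .$$

*Proof.* Tile the plane by squares $Q$ of side $R$, with a uniformly random shift. The integral equals $\mathbb E\sum_QL(A\cap Q)$. At most $K=9t^2/R^2$ tiles are occupied.

Take the optimal graphs in the tiles, removing one edge from each tour. They form a partial solution of defect at most $CK$. Hence $L(A)\le\sum_QL(A\cap Q)+Ct^2R^{-2\alpha}$.

Conversely, delete from an optimal graph on $A$ the $b$ edges that join different tiles. If $b_Q$ of them touch $Q$, what remains in $Q$ gives a partial solution of defect at most $b_Q+1$. Lemma 1 and Hölder's inequality yield

$$\sum_QL(A\cap Q)\le L(A)+Ct^p(2b+K)^\alpha .$$

Since $L(A)\le C_\rho t^2$, at most $C_\rho t^2R^{-p/2}$ edges are longer than $\sqrt R$. Each other edge is cut with probability at most $2/\sqrt R$. So $\mathbb Eb\le C_\rho t^2R^{-\min(p,1)/2}$, and Jensen's inequality finishes the proof. □

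*Proof of Proposition 1.* Part (a) follows from Lemma 1 and homogeneity.

For (b), apply Lemma 2 to $P_\omega\cap[0,T)^2$ and let $T\to\infty$. Windows meeting the boundary contribute $O(T)$. Thus $\ell_T(P_\omega)$ is within $CR^{-\delta}+o(1)$ of an average of values $\ell_{R,t}(P_{\omega'})$, uniformly in $\omega$. Here $C$ depends on a bound for $\rho(\boldsymbol\Lambda)$. Therefore

$$\min_\omega\ell_{R,t}(P_\omega)-CR^{-\delta}\le\tau^-\le\tau^+\le\max_\omega\ell_{R,t}(P_\omega)+CR^{-\delta}. \tag{2}$$

The minimum and maximum are continuous in $\boldsymbol\Lambda$. With $t=1$ they converge to $\tau^-$ and $\tau^+$ as $R\to\infty$, so these functions are Borel.

Nonresonance says that no nontrivial character of the torus is invariant under translations of the plane. By Weyl's criterion, $\ell_{R,t}(P_\omega)\to\int\ell_R(P_\omega)\,d\omega$ uniformly in $\omega$ as $t\to\infty$. With (2), this proves equality and continuity, and also

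$$\Big|\tau-\int\ell_R(P_\omega)\,d\omega\Big|\le CR^{-\delta}. \tag{3}$$

Nearest-neighbor distances are bounded, both in $P_\omega$ and in large windows, and the two agree except at $O(R)$ points. Seen from a point of the $i$-th lattice, the other translates are independent and uniform under $d\omega$. So (3) gives (1). Positivity follows, since each of our graphs costs at least half as much as the 1-NN graph.

In a single lattice every edge has length at least $\lambda$, so $\tau\ge\rho\lambda^p$. The rows parallel to a shortest vector form a partial solution of defect $O(R)$. Completing it costs $O(R^{p+\alpha})=o(R^2)$, which gives the matching upper bound. □

**Lemma 3.** *(i) Let $G_N$ be distribution functions, and let $F$ be a distribution function with density $f$. Suppose that for each $a>0$,*

$$g_{N,a}(y):=\tfrac Na\big(G_N(y+a/N)-G_N(y)\big)\to f(y)\quad\text{in }L^1 .$$

*Then $G_N^{-1}\to F^{-1}$ a.e., and*

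$$N\big(G_N(G_N^{-1}(z)+a/N)-z\big)\to a\,f(F^{-1}(z))$$

*locally uniformly in $a\in\mathbb R$, in measure with respect to $z\in(0,1)$.*

*(ii) Under (A1), the hypothesis holds for $G_N=F_{Nj}$ and $f=f_j$.*

*Proof.* (i) Let $z$ and $U$ be independent and uniform on $(0,1)$. The variable $Y_N=G_N^{-1}(z)-U/N$ has density $g_{N,1}$, so its law converges in total variation. Hence $G_N\to F$ weakly, the quantiles converge a.e., and $Y_N\to F^{-1}(z)$ a.s. By Lusin's theorem, $f(Y_N)\to f_*:=f(F^{-1}(z))$ in probability.

The hypothesis extends to $a<0$ by continuity of translations in $L^1$. So for each $a$,

$$\psi_N(a):=N\big(G_N(Y_N+a/N)-G_N(Y_N)\big)\to af_*$$

in probability. By monotonicity, the convergence is locally uniform. The number $N(z-G_N(Y_N))$ lies between $\psi_N(U-)$ and $\psi_N(U)$. Subtracting it from $\psi_N(a+U)$ proves (i).

(ii) Take $j=1$, and let $X$ be the first intensity at a uniformly chosen pixel. Then $g_{N,a}$ is the density of $X-aU/N$, while the density of $u(S)-aU/N$ tends to $f_1$ in $L^1$. It suffices to compare these two laws in total variation.

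Cut the grid into blocks of $M\times M$ pixels, with $M$ fixed. Blocks meeting $\partial\Omega$ have vanishing total mass. On each other block, $u$ is affine up to $o(1/N)$, and after smoothing by $aU/N$ such errors cost $o(1)$ in total variation. The upper limit of the distance is thus at most $\int_\Omega d_M(\nabla u(s))\,ds$. Here $d_M(g)$ is the distance between the laws of

$$g\cdot\xi-aU\qquad\text{and}\qquad g\cdot(\xi+\zeta)-aU,$$

where $\xi$ is uniform on $\{0,\dots,M-1\}^2$, $\zeta$ is uniform on $[0,1)^2$, and all variables are independent. The function $d_M$ is continuous, which justifies passing to the integral.

By (A1), $g\cdot\mathbb Z^2$ is dense in $\mathbb R$ for $g=\nabla u(s)$ and a.e. $s$. Given $\varepsilon>0$, there is then a $K$ such that every $g\cdot\zeta$ is within $\varepsilon$ of $g\cdot l$ for some $l\in\mathbb Z^2$ with $|l|_\infty\le K$. Hence $d_M(g)\le\varepsilon/a+2K/M$. Let $M\to\infty$ and use bounded convergence. □

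*Proof of Theorem 2.* Put $E_N(z)=\ell_{R,1}(N(A_N-z))$. Lemma 2, applied to $NA_N$, gives

$$\frac{L(A_N)}{N^{2\alpha}}=\int_{\mathbb R^2}E_N\,dz+O(R^{-\delta}). \tag{4}$$

Lemma 1 gives $\ell_R(P)^{1/\alpha}\le CR^{-2}|P\cap[0,R)^2|$. Hence, uniformly in $R$ and large $N$,

$$\int E_N^{1/\alpha}dz\le C,\qquad \int(E_N-M)_+\,dz\le CM^{1-1/\alpha}. \tag{5}$$

In particular, the strip of width $O(R/N)$ outside $[0,1]^2$ is negligible.

Put $y_N=(F_{N1}^{-1}(z_1),F_{N2}^{-1}(z_2))$ and

$$T_N(a)=\big(N(F_{Nj}(y_{Nj}+a_j/N)-z_j)\big)_{j=1,2}.$$

The multiset $N(A_N-z)$ is the image under $T_N$ of the points $N(X_s-y_N)$. By Lemma 3, every subsequence has a further subsequence along which, for a.e. $z$, we have $y_N\to y=y(z)$ and $T_N\to\operatorname{diag}(f_1(y_1),f_2(y_2))$ locally uniformly.

Near the regular value $y$, the preimages under $\Phi$ are given by $m$ local inverses $s_i(\cdot)$ of class $C^1$. A pixel with $X_s-y_N=O(1/N)$ lies within $O(1/N)$ of some $s_i(y_N)$. For pixels that close,

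$$N(X_s-y_N)=D\Phi(s_i(y))\big(Ns-Ns_i(y_N)\big)+o(1),\qquad Ns\in\mathbb Z^2 .$$

As $T_N$ is coordinatewise monotone with an invertible limit, no distant points enter a bounded window. So the multisets $N(A_N-z)$ are relatively compact, and every limit point is a $P_\omega$ for the tuple $\boldsymbol\Lambda(z)$. All limit points of $E_N(z)$ therefore lie between $\min_\omega\ell_{R,1}(P_\omega)$ and $\max_\omega\ell_{R,1}(P_\omega)$.

Fatou's lemma, first in $N$ and then in $R$, gives the lower bound. For the upper bound, truncate at $M$ using (5), apply the reverse Fatou lemma in $N$ and in $R$, and let $M\to\infty$. The last assertion follows from Proposition 1(b). □

### 4.2 Consistency under dithering

**Theorem 3.** *Replace each $X_s$ by $X_s+\sigma_N\xi_s$, where the $\xi_s$ are independent and uniform on $[0,1]^2$. If $\sigma_N\to0$ and $N\sigma_N\to\infty$, then $\hat I_N\to I_\alpha(\Phi)$ in probability, for every image pair and each graph class.*

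We use Grigelionis' theorem (Daley and Vere-Jones, 2008, §11.2). A superposition of independent point processes converges to the Poisson process $\Pi_c$ of intensity $c$ if, for each bounded Borel set $B$, the probabilities of hitting $B$ tend to zero uniformly, their sum tends to $c|B|$, and the sum of the probabilities of two or more points in $B$ tends to zero.

*Proof.* A uniformly chosen pixel can be coupled with $S$ to within $O(1/N)=o(\sigma_N)$, with probability tending to one. So the density of $G_{Nj}=\mathbb EF_{Nj}$ tends to $f_j$ in $L^1$, and Lemma 3(i) applies to $G_{Nj}$. Also,

$$\operatorname{Var}(NF_{Nj}(y))\le N^2n^{-2}\,\#\{s:|\Phi_j(s)-y|\le2\sigma_N\}\to0$$

uniformly in $y$, because $F_j$ is continuous. Define $T_N$ as before, now with the deterministic center $y_{Nj}=G_{Nj}^{-1}(z_j)$. Along subsequences, for a.e. $z$, it has the same locally uniform limit, in probability.

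The dithered points $N(X_s+\sigma_N\xi_s-y_N)$ are independent, with densities at most $(N\sigma_N)^{-2}$. Their total intensity at $x$ is

$$(N\sigma_N)^{-2}\,\#\{s:X_s\in y_N+x/N-\sigma_N[0,1]^2\}.$$

Counting pixels on each sheet shows that this tends to $h(y)$, locally uniformly in $x$. Hence $N(A_N-z)\to\Pi_{c(z)}$ in law. The same argument, applied to two windows at once, gives independent limits for a.e. pair $z,z'$.

It follows that $\int\min(E_N,M)\,dz$ converges in mean square to $\int\mathbb E\min(\ell_{R,1}(\Pi_{c(z)}),M)\,dz$. Let $M\to\infty$ using (5), and then $R\to\infty$ using (4). By the definition of $\gamma$ and Lemma 1, $\mathbb E\ell_R(\Pi_c)$ tends to $\gamma c^\alpha$ and is at most $Cc^\alpha$. Thus $L(A_N)/n^\alpha\to\gamma\int c^\alpha$ in probability. □

**Discussion** Adding a tiny amount of noise to break ties is a familiar device (Kraskov et al., 2004). Noise of size $o(1/N)$ is covered by Theorem 2 and leaves the lattice limit unchanged. So $1/N$ is the threshold scale.

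## 5 Examples

**One sheet.** Suppose that $\Phi$ is a diffeomorphism satisfying (A1). Then (A2) is automatic, and for MST, TSP and 1-NN,

$$L(A_N)/n^\alpha\to\int_\Omega\lambda(\Lambda_s)^p\,ds .$$

Consistency would require the limit $\gamma\int_\Omega\rho(\Lambda_s)^{-p/2}ds$. The information depends on the cell area of the local lattice, whereas the estimator measures its shortest vector.

**Independent images.** Let $M$ have determinant one and rows of irrational slope. Take $\Omega=M^{-1}(0,1)^2$ and $\Phi(s)=Ms$. The two intensities are independent, so $I_\alpha=0$. For the same three graphs,

$$\hat I_N\to-2\log\lambda(M\mathbb Z^2)+\frac{\log\gamma}{1-\alpha}.$$

This is arbitrarily large when $M\mathbb Z^2$ has a short vector. When $M$ is a rotation and $\alpha$ is near one, the 1-NN limit is about $-1.72$ nats.

## 6 Application to Image Registration

Let $\Omega$ be the disc of area one centered at the origin, let $u$ be smooth, and let $f$ be the density of $u(S)$. Following the experiment of Póczos et al. (2010), take $\Phi_\theta=(u,u\circ O_\theta)$, where $O_\theta$ is rotation by $\theta>0$. Write $\hat I_N(\theta)$ for the estimate.

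Let $w=\partial_\theta(u\circ O_\theta)|_{\theta=0}$ and $\Psi=(u,w)$. Near a regular value $\eta$ of $\Psi$, let $s_1(\eta),\dots,s_m(\eta)$ be its sheets, and put

$$J_i=\det D\Psi(s_i),\qquad h_0=\sum_i|J_i|^{-1},\qquad q_i=\frac1{h_0|J_i|}.$$

Thus $q(\eta)$ is a probability vector when $m\ge1$. Let $\vartheta(s)$ be the direction angle of $\nabla u(s)$. We assume the following conditions, which are generic by Proposition 6.

**(B1)** The critical points of $u$ in $\bar\Omega$ are nondegenerate, and $\det D\Psi$ and $\nabla\vartheta$ are nonzero a.e.

**(B2)** For a.e. $\eta$, the gradients of the functions $\vartheta\circ s_i$ are pairwise linearly independent.

Let $\mu$ be the Haar probability measure on planar lattices of density one. It is invariant under matrices of determinant $\pm1$. For independent $\Delta_i\sim\mu$, define

$$G(q)=\mathbb E\,\tau\big(q_1^{-1/2}\Delta_1,\dots,q_m^{-1/2}\Delta_m\big).$$

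The tuple is a.s. nonresonant, as one sees by rotating each lattice through an independent uniform angle.

**Theorem 4.** *Assume (B1) and (B2). The measure $h_0(\eta)^\alpha f(\eta_1)^{2(1-\alpha)}d\eta$ has total mass $Z\in(0,\infty)$; let $\nu$ be its normalization. As $\theta\downarrow0$,*

$$I_\alpha(\Phi_\theta)=\log\frac1\theta-\frac{\log Z}{1-\alpha}+o(1).$$

*For each graph class,*

$$\lim_{\theta\downarrow0}\limsup_{N\to\infty}\big|\hat I_N(\theta)-I_\alpha(\Phi_\theta)+b(u)\big|=0,\qquad b(u)=\frac1{1-\alpha}\log\int\frac{G(q(\eta))}\gamma\,d\nu .$$

**Theorem 5.** *Let $\|q\|^2=\sum_iq_i^2$. For each graph class, $G(q)\to\gamma$ as $\|q\|\to0$. For 1-NN there is $c_\alpha>0$ such that, for all $q$,*

$$\frac{G(q)}\gamma\ge1+c_\alpha\|q\|^2,\qquad \frac{G(q)}\gamma=1+(1-\alpha)\Big(\frac\alpha2+\frac{3(1-\alpha)}{\pi^2}\Big)\|q\|^2+O(\|q\|^3).$$

For 1-NN, then, $b(u)$ lies between two positive multiples of $\int\|q\|^2d\nu$. **Every image satisfying (B1) and (B2) has $\limsup_N\hat I_N(\theta)<I_\alpha(\Phi_\theta)$ at every sufficiently small angle $\theta>0$.**

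### 6.1 Small rotations

Put $D_\theta=\operatorname{diag}(\theta^{-1/2},\theta^{1/2})$ and $H_x=\begin{pmatrix}1&x\\0&1\end{pmatrix}$. We use two classical facts.

- *Horocycles equidistribute.* If $x$ has a density, then $D_\theta H_x\mathbb Z^2\to\mu$ in law as $\theta\downarrow0$. This is the one-factor case of Marklof and Strömbergsson (2014, Theorem 5).
- *The horocycle flow is mixing.* If $\varphi\in L^2(\mu)$ has mean zero, then $\int\varphi(H_x\Delta)\varphi(\Delta)\,d\mu\to0$ as $|x|\to\infty$ (Howe and Moore, 1979).

The next lemma makes the sheets independent. Its proof is a van der Corput induction of the kind used by Bergelson (1987).

**Lemma 4.** *Let $x_1^\theta,\dots,x_m^\theta$ be smooth functions on an open disc $B$, converging in $C^1$ to smooth functions $x_1,\dots,x_m$. Suppose that the gradients $\nabla x_i$ are a.e. nonzero and pairwise linearly independent. Let $\eta$ be uniform on $B$, and put $\Delta_i^\theta=D_\theta H_{x_i^\theta(\eta)}\mathbb Z^2$. Then $(\eta,\Delta_1^\theta,\dots,\Delta_m^\theta)$ converges in law to $\mathrm{Unif}(B)\otimes\mu^{\otimes m}$.*

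*Proof.* It suffices to find the limit of

$$\mathcal I_\theta=\int\psi(\eta)\prod_i\varphi_i(\Delta_i^\theta)\,d\eta,$$

where $\psi\in C_c(B)$ and each $\varphi_i$ is a constant plus a compactly supported continuous function.

For $m=1$, localize near a point where $\nabla x_1\ne0$ and use $x_1^\theta$ as a coordinate. The image of $\psi\,d\eta$ under $x_1^\theta$ then has a density converging in $L^1$, and equidistribution applies.

Let $m\ge2$. By induction we may assume that $\varphi_m$ has mean zero, and we must show that $\mathcal I_\theta\to0$. Let $e$ be $\nabla x_1$ rotated by a right angle, and put $a_i=e\cdot\nabla x_i$. Then $a_1=0$ and $a_m\ne0$ a.e.

For fixed $j$, the map $\eta\mapsto\eta+j\theta e(\eta)$ tends to the identity in $C^1$ on compact sets. Since $D_\theta H_{\theta a}=H_aD_\theta$, it changes $\Delta_i^\theta$ into $H_{ja_i+o(1)}\Delta_i^\theta$. Change variables by this map, use uniform continuity, and average over $j=1,\dots,K$:

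$$\mathcal I_\theta=\int\psi\,\varphi_1(\Delta_1^\theta)\,\frac1K\sum_{j=1}^K\prod_{i\ge2}\varphi_i(H_{ja_i}\Delta_i^\theta)\,d\eta+o(1).$$

Cauchy–Schwarz removes $\varphi_1$. The induction hypothesis for the indices $2,\dots,m$ then gives

$$\limsup_{\theta\downarrow0}|\mathcal I_\theta|^2\le C\int|\psi|\,\frac1{K^2}\sum_{j,j'}\prod_{i\ge2}\Big(\int\varphi_i(H_{(j-j')a_i}\Delta)\varphi_i(\Delta)\,d\mu\Big)d\eta,$$

with $C$ independent of $K$. By mixing in the factor $i=m$ and bounded convergence, the right side tends to zero as $K\to\infty$. □

*Proof of Theorem 4.* By (B1), $\vartheta(S)$ has no atoms. So for small $\theta$, $\Phi_\theta$ is an image pair satisfying (A1), and both of its marginal densities equal $f$. Moreover $f\in L^2$. Indeed, a neighborhood of a noncritical point contributes a bounded density, and a nondegenerate critical point contributes at most a logarithmic singularity.

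Put $w^\theta=(u\circ O_\theta-u)/\theta$ and $\Psi_\theta=(u,w^\theta)$. Then $\Psi_\theta\to\Psi$ in $C^2$ on $\bar\Omega$. Let $h_\theta$ be the density of the absolutely continuous part of $\Psi_\theta(S)$. Substitute $y=(\eta_1,\eta_1+\theta\eta_2)$, so that $dz=\theta\,r_\theta\,d\eta$ with $r_\theta=f(\eta_1)f(\eta_1+\theta\eta_2)$. By scaling,

$$\int c^\alpha dz=\theta^{1-\alpha}\int h_\theta^\alpha r_\theta^{1-\alpha}d\eta,\qquad \int\tau^\pm(\boldsymbol\Lambda)\,dz=\theta^{1-\alpha}\int\tau^\pm(\theta^{-1/2}\boldsymbol\Lambda)\,r_\theta\,d\eta. \tag{6}$$

The integrands on the right vanish outside a fixed bounded set. On that set, $r_\theta\to f(\eta_1)^2$ in $L^1$, since $f\in L^2$. By Proposition 1(a) and Hölder's inequality, their integrals over any set $E$ are at most $C(\int_Er_\theta)^{1-\alpha}$. So they are uniformly integrable.

It therefore suffices to work on small discs $B$ of regular values of $\Psi$ on which every $\partial_1u(s_i)$ is bounded away from zero. Such discs cover almost all of the plane. For small $\theta$, the sheets $s_i^\theta$ of $\Psi_\theta$ over $B$ correspond to the $s_i$ and converge to them in $C^1$. In particular $h_\theta\to h_0$. Also $f(\eta_1)>0$ a.e. where $h_0>0$. This proves the claims about $Z$ and $I_\alpha(\Phi_\theta)$.

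At $s_i^\theta$, write $u_1,u_2,w_1^\theta$ for partial derivatives, and put $J_i^\theta=\det D\Psi_\theta$ and $x_i^\theta=u_2/u_1$. Direct multiplication shows that

$$\theta^{-1/2}D\Phi_\theta(s_i^\theta)=\begin{pmatrix}u_1&0\\u_1+\theta w_1^\theta&J_i^\theta/u_1\end{pmatrix}D_\theta H_{x_i^\theta}.$$

The first factor converges to a matrix of determinant $J_i$. The functions $x_i^\theta$ converge in $C^1$ to $\tan(\vartheta\circ s_i)$, so Lemma 4 applies by (B1) and (B2). Jointly with $\eta$, the tuple $\theta^{-1/2}\boldsymbol\Lambda$ thus converges in law to

$$f(\eta_1)\,h_0^{-1/2}\big(q_1^{-1/2}\Delta_1,\dots,q_m^{-1/2}\Delta_m\big).$$

This limit is a.s. nonresonant, hence a continuity point of $\tau^\pm$. By uniform integrability and scaling, the last integral in (6) tends to $Z\int G(q)\,d\nu$ for either sign. The inequalities of Theorem 2 complete the proof. □

### 6.2 Sign and size of the error

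We use Siegel's (1945) formula. For integrable $\varphi$, the $\mu$-mean of $\sum_{x\in\Delta\setminus\{0\}}\varphi(x)$ is $\int\varphi$. If the sum is restricted to primitive vectors, the mean is $2\kappa\int\varphi$, where $\kappa=3/\pi^2$. The exact small-area probabilities derived below are known (see Strömbergsson and Venkatesh, 2005).

*Proof of Theorem 5.* Let $Y$ count the points of a uniformly translated Haar lattice in a bounded set of area $t$. Siegel's formula gives

$$\mathbb EY=t,\qquad \mathbb EY(Y-1)=t^2. \tag{7}$$

By Grigelionis' theorem, the union of independently translated lattices $q_i^{-1/2}\Delta_i$ tends to $\Pi_1$ as $\|q\|\to0$. Lemma 1 makes $\ell_{R,1}$ uniformly integrable. So (3) gives $G(q)\to\gamma$.

Now consider 1-NN, and put $\beta=1-\alpha$. Let $B$ be the centered disc of area $t=\pi r^2$, and define

$$S_0(t)=\mathbb P(\lambda(\Delta)>r),\qquad S_1(t)=\mathbb EV(\Delta,r).$$

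By (1),

$$\frac{G(q)}\gamma=\frac1{\Gamma(\beta)}\int_0^\infty t^{\beta-1}K(t)\,dt,\qquad K(t)=\sum_iq_iS_0(q_it)\prod_{j\ne i}S_1(q_jt). \tag{8}$$

*The lower bound.* Let $\chi(t)=(1-2t/3)_+^{3/2}$. We claim that

$$S_0\ge-\chi',\qquad S_1\ge\chi. \tag{9}$$

Only $t\le3/2$ matters. Primitive vectors come in opposite pairs, so

$$S_0(t)\ge1-\kappa t\ge1-t/3\ge\sqrt{1-2t/3}=-\chi'(t).$$

For any nonzero $x\in\Delta$, the set $B+\Delta$ is covered by the lattice translates of $B\setminus(B+x)$. Hence $V(\Delta,r)\ge1-t+|B\cap(B+x)|$. A lattice of density one has at most one opposite pair of primitive vectors shorter than $1$. Siegel's formula therefore gives

$$S_1(t)\ge1-t+\kappa\int_{|x|<1}|B\cap(B+x)|\,dx=1-t+\kappa t^2\,\mathbb P(|\xi-\xi'|<1),$$

where $\xi,\xi'$ are independent and uniform on $B$.

Since $r^2<1/2$, the event $|\xi-\xi'|\ge1$ requires both $\xi\cdot\xi'<0$ and $|\xi|^2+|\xi'|^2>r^2$. These are independent events of probability $1/2$ each. As $3\kappa/4>2/9$, we get

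$$S_1(t)\ge1-t+2t^2/9=(1-2t/3)(1-t/3)\ge\chi(t).$$

This proves (9).

Put $W(t)=\prod_j\chi(q_jt)$. By (9), $K\ge-W'$. Since $\chi(t)\le e^{-t-t^2/3}$,

$$e^{-t}-W(t)\ge e^{-t}\big(1-e^{-\|q\|^2t^2/3}\big)\ge\|q\|^2e^{-t}\big(1-e^{-t^2/3}\big).$$

The left side is $O(t^2)$ at zero. Integrating by parts in (8) gives

$$\frac{G(q)}\gamma-1\ge\frac{1-\beta}{\Gamma(\beta)}\int_0^\infty t^{\beta-2}\big(e^{-t}-W(t)\big)\,dt\ge c_\alpha\|q\|^2 .$$

*The expansion.* For $t\le1/2$ we have exactly

$$S_0(t)=1-\kappa t,\qquad S_1(t)=1-t+\kappa t^2 .$$

The first identity holds because $B$ contains at most one opposite pair of primitive vectors. For the second, note that a nondegenerate lattice triangle has area at least $1/2$. So the $Y$ points of the translated lattice in $B$ are collinear, and $Y-\mathbf 1_{\{Y\ge1\}}$ counts the pairs with primitive difference. The mean of this count is $\kappa t^2$.

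Since $G$ is bounded, we may assume $\|q\|\le1/40$. For $t\le\|q\|^{-1/4}$, the exact formulas and $\sum q_i^3\le\|q\|^3$ give

$$K(t)=e^{-t}\Big(1+\|q\|^2\big[(1-\kappa)t-(\tfrac12-\kappa)t^2\big]+O\big(\|q\|^3(1+t)^4\big)\Big).$$

For all $t$, (7) and Cauchy–Schwarz give $S_1(t)\le1/(1+t)$. Concavity gives $\log(1+q_jt)\ge40q_j\log(1+t/40)$, so $K(t)\le(1+t/40)^{-39}$. The range $t>\|q\|^{-1/4}$ thus contributes $O(\|q\|^3)$ to (8). The coefficient of $\|q\|^2$ is

$$\beta\big[(1-\kappa)-(\tfrac12-\kappa)(1+\beta)\big]=\beta(\alpha/2+\kappa\beta).\qquad\square$$

### 6.3 Genericity of the assumptions

**Proposition 6.** *The maps $\Phi$ that are image pairs satisfying (A1) and (A2) form a residual subset of $C^\infty(\mathbb R^2,\mathbb R^2)$. The functions $u$ satisfying (B1) and (B2) form a residual subset of $C^\infty(\mathbb R^2,\mathbb R)$.*

*Proof.* By the multijet transversality theorem, the maps whose $m$-fold jet is transverse to a given submanifold form a residual set (Golubitsky and Guillemin, 1973, Theorem II.4.13). A semialgebraic set is a finite union of submanifolds. So a semialgebraic condition of codimension at least $2m-1$ on the jets at $m$ distinct points generically holds only on a set of dimension at most one. Smooth images of that set in the plane are null.

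With $m=1$, this gives (A1), $\det D\Phi\ne0$ a.e., and the a.e. conditions in (B1). Nondegeneracy of critical points is also residual.

For (A2), the equations $\Phi(s_1)=\dots=\Phi(s_m)$ have codimension $2m-2$. A resonance $\sum_iD\Phi(s_i)^{-\mathsf T}l_i=0$, with integer vectors $l_i$ not all zero, adds at least one. There are only countably many such conditions.

For (B2), we may assume that the points and their gradients are nonzero. The equation $\Psi(s)=\Psi(s')$ has codimension two and involves only 1-jets. Let $g$ and $Q$ be the gradient and Hessian of $u$ at $s$, and let $\perp$ denote rotation by $\pi/2$. Then

$$\nabla\vartheta=Qg^\perp/|g|^2,\qquad \nabla w=Qs^\perp-g^\perp .$$

By Cramer's rule, the gradient of $\vartheta$ in the coordinates $(u,w)$ is parallel to

$$\big(\det Q\,\det(g,s)-g\cdot Qg^\perp,\ \ g^\perp\cdot Qg^\perp\big).$$

The parts of these two entries that are linear in $Q$ are linearly independent, so the direction varies with $Q$. Parallelism at $s$ and $s'$ is therefore a nontrivial polynomial equation in the two Hessians. The total codimension is at least three, as required. □

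## 7 Discussion and conclusion

On smooth images, REGO measures the geometry of the local pixel lattices as well as their density. Its error near alignment tends to a constant while the information diverges, so the estimate can show a sharp registration peak without being consistent. That constant becomes small when each intensity pair is spread over many places in the image. Dithering at any vanishing amplitude much larger than $1/N$ removes the error altogether.

These are asymptotic results for smooth, nearly noiseless images, and they do not give the error for a particular photograph at low resolution. The formula for $b(u)$ holds for all three graph classes, but we have proved its positivity only for 1-NN. We have also taken $N\to\infty$ before $\theta\to0$. The shape of the peak when the angle shrinks with the resolution remains open.
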